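\documentclass{elsart}
\usepackage{amssymb}
\usepackage{amsmath}
\numberwithin{equation}{section}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\Out}{\operatorname{Out}}

\begin{document}
\begin{frontmatter}
\title{Lower bounds for multigrid correction schemes for the Steklov eigenvalue problem in inverse scattering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
In the multigrid correction scheme of Zhang, Bi and Yang, the index of refraction $n$ enters the fine-level problems only as a multiplier on the right-hand side. We determine how fast a scheme with this property can converge. The coarse space, of sufficiently large dimension $N$, and the linear fine-level solvers are arbitrary but independent of $n$. All scalar coefficients may depend on $n$ in any way. We fix an algebraically simple eigenvalue of a reference index that is constant on some disc, and perturb the index. For perturbations that are small in the maximum norm, the best worst-case $H^1$ error of the eigenfunction after a fixed number $m$ of corrections has exact order $N^{-m-1/2}$. For perturbations that are small in $C^r$, with any fixed $r\ge0$, the number of steps needed for accuracy $\varepsilon$, counting the coarse solve, has exact order $1+\log(1/\varepsilon)/\log(N+\log(1/\varepsilon))$. The lower bounds follow from a dimension count for polynomials and hold for all but an exponentially small fraction of an explicit family of media.
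\end{abstract}
\end{frontmatter}

\section{Introduction}
Cakoni, Colton, Meng and Monk \cite{cakoni} proposed the Steklov eigenvalues of the Helmholtz equation as a means of detecting changes in an index of refraction $n$. The problem is indefinite, and it is non-selfadjoint for absorbing media. Its finite element approximation is analyzed in \cite{liu}.

Lin and Xie \cite{lin} introduced multilevel correction for eigenvalue problems, and Xie and Zhang \cite{xiezhang} treated nonsymmetric operators. Zhang, Bi and Yang \cite{zby} adapted the method to the Steklov problem. As in earlier methods for indefinite source problems \cite{blp,xu}, they move the lower order terms to the right-hand side. Their fine-level matrices are therefore symmetric, positive definite and independent of $n$. They show that one correction multiplies the error by $O(\eta^*(H))$, up to the discretization error of the new level. Here $\eta^*(H)$ is an approximation constant of the coarse space, and by Weyl's law it is at least of order $N^{-1/2}$ for a coarse space of dimension $N$. For selfadjoint coercive problems, Dang, Wang, Xie and Zhou \cite{dang} later replaced such a factor by its square.

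These upper bounds leave open how much could be gained from another coarse space, other fine-level solvers, or a better way of combining the computed functions. The published lower bounds that we know address other questions. Two-sided estimates such as those of \cite{zikatanov} concern a given two-level iteration. Query lower bounds such as those of \cite{derezinski} treat the matrix as a black box, whereas here the single product $n\cdot1$ reveals the whole problem. In the theory of linear and nonlinear widths \cite{cohen,devore,warren}, the approximant depends on the data only through finitely many parameters. This describes the coarse solve, but a correction depends on the whole function $n$.

In this paper we prove a lower bound for every $n$-independent coarse space and all $n$-independent linear solvers, with explicit dependence on the number $m$ of corrections (Theorem 3.1). No continuity or boundedness is required of the coefficients that the scheme chooses. We work near an algebraically simple eigenvalue of a reference index that is constant on a disc. For sufficiently large $N$ the bound is sharp in two senses (Theorem 4.2).
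\begin{itemize}
\item For fixed $m$ and perturbations that are small in the maximum norm, the optimal worst-case eigenfunction error has order $N^{-m-1/2}$. Given fine enough upper levels, the scheme of \cite{zby} attains this order with a spectral coarse space, and attains it up to logarithms with linear elements graded towards the boundary.
\item For perturbations that are small in $C^r$ and for fixed $N$, the optimal number of corrections for accuracy $\varepsilon$ has order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$. We also determine its dependence on $N$.
\end{itemize}
The output of $m$ corrections is a polynomial of degree $m$ in $n$ that contains few free parameters. We construct many local functionals of the eigenfunction that behave like polynomials of degree $m+1$ in independent variables. We then show that few parameters cannot make up for the missing degree. This step adapts the dimension count of Smolensky \cite{smolensky} from circuit complexity, together with the principle that a perturbed identity matrix has large rank \cite{alon}. The lower bound is our main contribution. The matching upper bounds adapt known arguments, which are credited in Section 4.

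The letters $C$ and $c$ denote positive constants. They may depend on the domain, the wavenumber, the reference eigenpair and index, and the numbers $\rho$ and $r$ introduced below. Unless stated otherwise, they do not depend on the scheme or on its size.

\section{Preliminary}
Let $\Omega\subset\mathbb R^2$ be a bounded connected Lipschitz polygon and let $k>0$. The eigenvalue problem is
\begin{equation}\label{pde}
\Delta u+k^2nu=0\quad\mbox{in }\Omega,\qquad \partial_\nu u+\lambda u=0\quad\mbox{on }\partial\Omega .
\end{equation}
On the complex space $X=H^1(\Omega)$ put
\begin{align*}
(u,v)_0&=\int_\Omega u\bar v,& a_n(u,v)&=(\nabla u,\nabla v)_0-k^2(nu,v)_0,\\
b(u,v)&=\int_{\partial\Omega}u\bar v,& \tilde a(u,v)&=(\nabla u,\nabla v)_0+(u,v)_0 .
\end{align*}
We write $\|v\|_1^2=\tilde a(v,v)$ and $\|v\|_*^2=(v,v)_0+b(v,v)$. Orthogonality and distance in $X$ refer to $\tilde a$. For a closed subspace $W\subset X$, let $P_W$ be the orthogonal projection onto $W$ and let
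\[
\kappa(W)=\sup\{\|v\|_*^2:\ v\perp W,\ \|v\|_1\le1\}.
\]
This number does not increase when $W$ is enlarged. A Ritz pair in $W$ is a pair $(u_W,\lambda_W)\in W\times\mathbb C$ with $u_W\neq0$ and
\begin{equation}\label{ritz}
a_n(u_W,v)=-\lambda_Wb(u_W,v),\qquad\forall v\in W .
\end{equation}
For $W=X$ this is the weak form of (\ref{pde}). Define compact operators on $X$ by
\[
\tilde a(A_\partial u,v)=b(u,v),\qquad
\tilde a(A_n(z)u,v)=-z\,b(u,v)+((k^2n+1)u,v)_0 .
\]
Then (\ref{ritz}) reads $u_W=P_WA_n(\lambda_W)u_W$. For $n$ and $z$ in bounded sets,
\begin{equation}\label{weak}
|\tilde a(A_n(z)u,v)|+|\tilde a(A_\partial u,v)|\le C\|u\|_*\|v\|_* .
\end{equation}

The following assumption is in force throughout.

\medskip\noindent
{\bf (A)} The reference index $n_0\in L^\infty(\Omega)$ is constant on some open disc in $\Omega$. The number $\lambda_0$ is an algebraically simple eigenvalue for $n_0$. That is, its eigenspace is spanned by one function $u_0$, and $\int_{\partial\Omega}u_0^2\ne0$.

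\medskip
We normalize $b(u_0,u_0)=1$. The next lemma is a standard consequence of the inverse function theorem. We give the proof because we need uniformity in $n$ and $W$.

\medskip\noindent
{\bf Lemma 2.1.} There are $\rho_0,\kappa_0\in(0,1)$ and a closed ball $U\subset X\times\mathbb C$ centred at $(u_0,\lambda_0)$ with the following properties. If $\|n-n_0\|_\infty\le\rho_0$ and $\kappa(W)\le\kappa_0$, then $U$ contains exactly one Ritz pair $(u_W,\lambda_W)$ in $W$ with $b(u_W,u_0)=1$. For $W=X$ denote it by $(u(n),\lambda(n))$. The eigenvalue $\lambda(n)$ is algebraically simple, and
\begin{equation}\label{lip}
\|u(n)-u_0\|_1+|\lambda(n)-\lambda_0|\le C\|n-n_0\|_\infty .
\end{equation}
For every closed subspace $Y\supset W$,
\begin{equation}\label{close}
\|u_W-P_Wu_Y\|_1+|\lambda_W-\lambda_Y|\le C\|u_Y-P_Wu_Y\|_* .
\end{equation}
If $W$ is invariant under complex conjugation, then
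\begin{equation}\label{square}
|\lambda(n)-\lambda_W|\le C\|u(n)-u_W\|_1^2 .
\end{equation}
{\bf Proof.} The normalized Ritz pairs are the zeros of
\[
\Phi_{n,W}(v,z)=\big(v-P_WA_n(z)v,\ b(v,u_0)-1\big).
\]
The derivative of $\Phi_{n_0,X}$ at $(u_0,\lambda_0)$ is
\[
J(v,\zeta)=\big(v-A_{n_0}(\lambda_0)v+\zeta A_\partial u_0,\ b(v,u_0)\big),
\]
which is a compact perturbation of the identity. Suppose that $J(v,\zeta)=0$. The bilinear forms $a_n(v,\bar w)$ and $b(v,\bar w)$ are symmetric, so testing the first component with $\bar u_0$ gives $\zeta\int_{\partial\Omega}u_0^2=0$. Hence $\zeta=0$ and $v\in\spn\{u_0\}$, and the second component gives $v=0$. Thus $J$ is invertible.

By (\ref{weak}), the operators $(I-P_W)A_n(z)$ and $(I-P_W)A_\partial$ have norm at most $C\kappa(W)^{1/2}$. On bounded sets, $\Phi_{n,W}-\Phi_{n_0,X}$ and its derivative are therefore $O(\rho_0+\kappa_0^{1/2})$. Choose $U$, and then $\rho_0$ and $\kappa_0$, so small that $x\mapsto x-J^{-1}\Phi_{n,W}(x)$ maps $U$ into itself with Lipschitz constant $1/2$. We also require $|\int_{\partial\Omega}v^2|\ge c$ for $(v,z)\in U$. Then $\Phi_{n,W}$ has a unique zero $x_W$ in $U$, and
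\begin{equation}\label{resid}
\|x-x_W\|\le C\|\Phi_{n,W}(x)\|,\qquad\forall x\in U .
\end{equation}
Taking $x=(u_0,\lambda_0)$ proves (\ref{lip}). It also shows that $x_W$ lies within $C(\rho_0+\kappa_0^{1/2})$ of the centre, so we may assume that it is interior to $U$. A second independent eigenfunction for $\lambda(n)$ would produce a line of zeros through $x_X$. Hence $\lambda(n)$ is algebraically simple.

Put $e=u_Y-P_Wu_Y=P_Y(I-P_W)A_n(\lambda_Y)u_Y$. Since $\|e\|_1\le C\kappa_0^{1/2}$, the point $x=(P_Wu_Y,\lambda_Y)$ lies in $U$ when $\rho_0$ and $\kappa_0$ are small. Moreover,
\[
\Phi_{n,W}(x)=\big(P_WA_n(\lambda_Y)e,\ -b(e,u_0)\big),
\]
so (\ref{weak}) and (\ref{resid}) give (\ref{close}). Finally, let $w=u(n)-u_W$. Symmetry and (\ref{ritz}) with $v=\bar u_W$ give
\[
a_n(w,\bar w)+\lambda(n)b(w,\bar w)=(\lambda(n)-\lambda_W)\int_{\partial\Omega}u_W^2 ,
\]
which proves (\ref{square}).\quad$\Box$

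\medskip
We say that we are in the \emph{principal case} if $n_0$ is real and
\[
a_{n_0}(v,v)+\lambda_0b(v,v)\ge0,\qquad\forall v\in X.
\]
Section 5 gives an example. For $w\in X$ with nonzero trace, the Rayleigh quotient is $R_n(w)=-a_n(w,w)/b(w,w)$.

\medskip\noindent
{\bf Lemma 2.2.} In the principal case, after decreasing $\rho_0$, we have
\[
\lambda(n)-R_n(w)\ge c\,\dist(u(n),\spn\{w\})^2
\]
for all real $n$ with $\|n-n_0\|_\infty\le\rho_0$ and all $w\in X$ with nonzero trace.

\noindent
{\bf Proof.} For real $n$ the eigenvalue $\lambda(n)$ is real, so $F_n=I-A_n(\lambda(n))$ is selfadjoint. The operator $F_{n_0}$ is nonnegative and Fredholm with kernel $\spn\{u_0\}$, so it is coercive on $u_0^\perp$. By (\ref{lip}), for small $\rho_0$ the operators $F_n$ are uniformly coercive on $u_0^\perp$, and $u=u(n)\notin u_0^\perp$. Write $w=\zeta u+w'$ with $w'\perp u_0$. Since $F_nu=0$,
\[
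(\lambda(n)-R_n(w))\,b(w,w)=\tilde a(F_nw',w')\ge c\,\dist(w,\spn\{u\})^2 .
\]
It remains to use $b(w,w)\le C\|w\|_1^2$ and
\[
\dist(w,\spn\{u\})/\|w\|_1=\dist(u,\spn\{w\})/\|u\|_1.\quad\Box
\]

Fix $\rho\in(0,\rho_0]$ and an integer $r\ge0$. Our class of media is
\[
\mathcal N_r=\{n:\ n-n_0\in C_c^\infty(\Omega;\mathbb R),\ \|n-n_0\|_{C^r}\le\rho\}.
\]
If $n_0$ satisfies the physical conditions $\inf\operatorname{Re}n_0>0$ and $\operatorname{Im}n_0\ge0$, then so does every $n\in\mathcal N_r$ when $\rho$ is small.

\section{Lower bound for a sequence of correction steps}
Let $N,s\ge1$ and $m\ge0$ be integers. An \emph{$(N,m,s)$-scheme} consists of a subspace $V_0\subset X$ of dimension at most $N$ and of real-linear maps
\[
S_{l,j}:X\times X\times L^2(\Omega)\to X,\qquad 1\le l\le m,\quad 1\le j\le s .
\]
Thus there are $m$ correction steps with $s$ solves in each. The space $V_0$ and the maps $S_{l,j}$ are fixed before $n$ is given, but they may depend on $n_0$.

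\medskip\noindent
{\bf Algorithm 3.1.} (General Correction Scheme)\\
{\bf Step 1.} Set $Z_0=V_0$.\\
{\bf Step 2.} For $l=1,\dots,m$, choose any $f_{l,j},g_{l,j}\in Z_{l-1}$ for $1\le j\le s$, and set
\[
w_{l,j}=S_{l,j}(f_{l,j},\,g_{l,j},\,ng_{l,j}),\qquad
Z_l=Z_{l-1}+\spn\{w_{l,j},\bar w_{l,j}:\ 1\le j\le s\}.
\]
{\bf Step 3.} Output any element of $Z_m$.

\medskip
Let $\Out(n)$ be the set of outputs over all possible choices. The choices may in particular use the exact eigenpair. Since $\Out(n)$ is a union of linear spaces, the normalization of the output plays no role.

The correction of an approximate eigenpair $(u^c,\lambda^c)$ in \cite[Algorithm 3.1]{zby} is the case $f=-\lambda^cu^c$ and $g=u^c$, where $S(f,g,y)\in V_h$ is defined by
\[
\tilde a(S(f,g,y),v)=b(f,v)+(g+k^2y,v)_0,\qquad\forall v\in V_h .
\]
Dual corrections are included because conjugation is real-linear. The definition also admits exact solves, elements of any degree, linear multigrid cycles, and exact Helmholtz solves for the reference medium.

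From now on $Q=m+2$. Let $T_j$ be the Chebyshev polynomial of degree $j$, and let $G\subset(-1,1)$ be the set of the $Q$ zeros of $T_Q$. The first lemma is purely algebraic. Its essential feature is that the parameter $\theta$ may be chosen separately for each $t$.

\medskip\noindent
{\bf Lemma 3.1.} Let $p\ge1$, $M\ge100Q^5p$ and $\gamma=Q^{-9/2}/600$. Let $y_1,\dots,y_M$ be real polynomials in $(t,\theta)\in\mathbb R^M\times\mathbb R^p$, of total degree at most $m$ in $t$ and at most $Q$ in $\theta$. Let $\mathcal S$ be the set of $t\in G^M$ for which some $\theta\in\mathbb R^p$ satisfies
\begin{equation}\label{good}
\sum_{i=1}^M\big(y_i(t,\theta)-T_{m+1}(t_i)\big)^2\le\gamma^2M .
\end{equation}
Then $|\mathcal S|\le e^{-p}Q^M$.

\noindent
{\bf Proof.} Put $\tau=1/(6Q^2)$ and $\beta=10^{-4}Q^{-5}$, so that $\gamma^2=\tau^2\beta$. For each $t\in\mathcal S$ fix $\theta(t)$ satisfying (\ref{good}), and let
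\[
I(t)=\{i:\ |y_i(t,\theta(t))-T_{m+1}(t_i)|>\tau\}.
\]
Then $|I(t)|\le\beta M$, so at most $(e/\beta)^{\beta M}$ different sets $I(t)$ occur. Fix one of them, $I$, and let $\mathcal S_I=\{t\in\mathcal S:I(t)=I\}$. Define polynomials $z_i=y_i$ for $i\notin I$ and $z_i=0$ for $i\in I$.

For real $x$ and $z$ define vectors in $\mathbb R^Q$ by
\begin{align*}
v(x,z)&=Q^{-1/2}\big(1,\sqrt2\,T_1(x),\dots,\sqrt2\,T_m(x),\sqrt2\,z\big),\\
v(x)&=v(x,T_{m+1}(x)).
\end{align*}
By the discrete orthogonality of the Chebyshev polynomials, the vectors $v(x)$ with $x\in G$ form an orthonormal basis of $\mathbb R^Q$. Put
\[
\mathbf e_t=\bigotimes_{i=1}^Mv(t_i)\quad(t\in G^M),\qquad
\mathbf v_t=\bigotimes_{i=1}^Mv\big(t_i,z_i(t,\theta(t))\big)\quad(t\in\mathcal S_I).
\]
We estimate the dimension of $\mathcal R=\spn\{\mathbf v_t:t\in\mathcal S_I\}$ from both sides.

\emph{Estimate from below.} For $i\notin I$, the $i$th factor of $\mathbf v_t$ is within distance $\tau$ of the unit vector $v(t_i)$. The squared cosine of the angle between them is thus at least $1-\tau^2\ge e^{-2\tau^2}$. For $i\in I$, the factor $v(t_i,0)$ is an orthogonal projection of $v(t_i)$, and the squared cosine equals $|v(t_i,0)|^2\ge1/Q$. Cosines multiply under tensor products. Let $\Pi$ be the orthogonal projection onto $\mathcal R$. Since the $\mathbf e_t$ form an orthonormal basis,
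\begin{equation}\label{below}
\dim\mathcal R=\sum_{t\in G^M}|\Pi\mathbf e_t|^2
\ge\sum_{t\in\mathcal S_I}\frac{(\mathbf v_t\cdot\mathbf e_t)^2}{|\mathbf v_t|^2}
\ge|\mathcal S_I|\,e^{-2\tau^2M}Q^{-\beta M}.
\end{equation}

\emph{Estimate from above.} Consider the matrix with rows $\mathbf v_t$, $t\in\mathcal S_I$. Its columns are indexed by $j\in\{0,\dots,m+1\}^M$. Column $j$ lists the values at the points $(t,\theta(t))$ of one polynomial. This polynomial has degree at most $QM$ in $\theta$, and its degree in $t$ is at most
\[
d(j)=\sum_{i=1}^M\min\{j_i,m\}.
\]
Put $|j|=\sum_ij_i$ and
\[
d_0=M\Big(\frac{m+1}2-\frac1{2Q}\Big).
\]
Reduction modulo $T_Q(t_1),\dots,T_Q(t_M)$ raises no degree and preserves the values for $t\in G^M$. Hence every column with $d(j)\le d_0$ is a linear combination of the functions $t\mapsto t^{j'}\theta(t)^{j''}$, where $j'\in\{0,\dots,m+1\}^M$, $|j'|\le d_0$ and $|j''|\le QM$. It follows that
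\[
\dim\mathcal R\le\#\{j:d(j)>d_0\}+\binom{QM+p}{p}\,\#\{j:|j|\le d_0\}.
\]

Let $j$ be uniformly distributed. Then $d(j)$ has mean $d_0-M/(2Q)$, and $|j|$ has mean $d_0+M/(2Q)$. Both are sums of $M$ independent variables with values in $[0,Q]$. By Hoeffding's inequality \cite{hoeffding}, such a sum deviates from its mean by at least $a$ in a given direction with probability at most $\exp(-2a^2/(MQ^2))$. Each of the two cardinalities is therefore at most $Q^Me^{-M/(2Q^4)}$.

With $x=M/p$, the binomial coefficient is at most $(e(Qx+1))^p$. The function $(1+\log(Qx+1))/x$ is decreasing, and at $x=100Q^5$ it is at most $6Q/x\le1/(8Q^4)$. The binomial coefficient is thus at most $e^{M/(8Q^4)}$, and
\begin{equation}\label{above}
\dim\mathcal R\le2Q^Me^{-3M/(8Q^4)} .
\end{equation}

Finally, $2\tau^2=1/(18Q^4)$ and $\beta\log(eQ/\beta)\le8Q\beta\le10^{-3}Q^{-4}$. Combining (\ref{below}) with (\ref{above}) and summing over $I$, we obtain
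\[
\frac{|\mathcal S|}{Q^M}\le2\exp\Big(-\frac M{Q^4}\Big(\frac38-\frac1{18}-10^{-3}\Big)\Big)
\le2e^{-M/(4Q^4)}\le e^{-p}.\quad\Box
\]

We now construct the media. Let $n_*$ be the value of $n_0$ on the disc in (A). The function $u_0$ is smooth on this disc, and by unique continuation it does not vanish identically there. We can therefore fix a closed square $D$ in the disc, with side at most $1$ and centre $x_0$, such that
\begin{equation}\label{nonzero}
u_0(x_0)\ne0,\qquad |u_0(x)-u_0(x_0)|\le\tfrac12|u_0(x_0)|\quad\mbox{for }x\in D .
\end{equation}
Let $M$ be a perfect square, and divide $D$ into $M$ equal square cells of side $2h$. Then $h\le1$ and $h^{-2}\le CM$. Let $D_i$ be the closed square of side $h$ concentric with the $i$th cell. Let $\chi_i$ be a scaled translate of a fixed smooth cut-off function, supported in the interior of the $i$th cell, with $0\le\chi_i\le1$ and $\chi_i=1$ on $D_i$. For $0<\sigma\le\rho_0$ put
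\begin{equation}\label{media}
n_t=n_0+\sigma\sum_{i=1}^Mt_i\chi_i,\qquad t\in[-1,1]^M .
\end{equation}
Then $\|n_t-n_0\|_\infty\le\sigma$ and $\|n_t-n_0\|_{C^r}\le C\sigma M^{r/2}$.

\medskip\noindent
{\bf Lemma 3.2.} There are real-linear functionals $\ell_1,\dots,\ell_M:X\to\mathbb R$, independent of $t$, such that for all $v\in X$ and $t\in[-1,1]^M$,
\begin{align}
\Big(\sum_{i=1}^M\ell_i(v)^2\Big)^{1/2}&\le\Big(\frac{CQ^2M}{\sigma}\Big)^{m+1}\|v\|_1,\label{l1}\\
\sum_{i=1}^M\big(\ell_i(u(n_t))-T_{m+1}(t_i)\big)^2&\le CQ\sigma^2M .\label{l2}
\end{align}
{\bf Proof.} Use coordinates in which $D_i=[0,h]^2$. Let $\varphi_i$ vanish outside $D_i$, and on $D_i$ let it be the multiple of
\[
\big(\sin(\pi x_1/h)\sin(\pi x_2/h)\big)^{2Q}
\]
with integral $1$. Then $\varphi_i\ge0$ and $\varphi_i\in C_c^{2m+3}(\Omega)$. The mean value of $\sin^{2Q}$ is $4^{-Q}\binom{2Q}{Q}\ge1/(2\sqrt Q)$, so
\begin{equation}\label{phi}
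\|\varphi_i\|_0^2\le\|\varphi_i\|_\infty\le4Qh^{-2}.
\end{equation}
By (\ref{nonzero}), the numbers $c_i=\int_\Omega u_0\varphi_i$ satisfy $|c_i|\ge|u_0(x_0)|/2$. Define
\[
\mathcal L=-\frac{\Delta+k^2n_*}{k^2\sigma},\qquad
\psi_i=T_{m+1}(\mathcal L)\varphi_i,\qquad
\ell_i(v)=\operatorname{Re}\Big(\frac1{c_i}\int_\Omega v\psi_i\Big).
\]

Let $u=u(n_t)$. Since $n_t=n_*+\sigma t_i$ on $D_i$, equation (\ref{pde}) gives $\int u\,\mathcal L\varphi=t_i\int u\varphi$ for every $\varphi\in C_c^2(\Omega)$ supported in $D_i$. Applying this to $\varphi=\mathcal L^j\varphi_i$ for $0\le j\le m$, we obtain $\int u\psi_i=T_{m+1}(t_i)\int u\varphi_i$. Therefore
\[
\ell_i(u)-T_{m+1}(t_i)=T_{m+1}(t_i)\operatorname{Re}\Big(\frac1{c_i}\int_\Omega(u-u_0)\varphi_i\Big).
\]
The squares $D_i$ are disjoint and $|T_{m+1}(t_i)|\le1$. Thus (\ref{phi}) and (\ref{lip}) give (\ref{l2}).

On $D_i$, the function $\varphi_i$ is a combination of the exponentials with frequencies $2\pi j/h$, where $j\in\mathbb Z^2$ and $|j_1|,|j_2|\le Q$. These exponentials are orthogonal in $L^2(D_i)$ and are eigenfunctions of $\mathcal L$. For a suitable constant $C_1\ge1$, their eigenvalues have modulus at most $\Lambda=C_1Q^2/(\sigma h^2)$, and the eigenvalue for $j=0$ has modulus at most $\Lambda h^2$. Note that $\Lambda h^2\ge1$. The three-term recurrence gives $|T_{m+1}(z)|\le(3R)^{m+1}$ for complex $z$ with $|z|\le R$, whenever $R\ge1$.

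Split $\psi_i=\psi_i^0+\psi_i'$ on $D_i$ into its mean value and a part of mean zero. Then
\[
\|\psi_i^0\|_{0,D_i}\le h(3\Lambda)^{m+1}\|\varphi_i\|_0,\qquad
\|\psi_i'\|_{0,D_i}\le(3\Lambda)^{m+1}\|\varphi_i\|_0 .
\]
Poincar\'e's inequality gives $|\int_{D_i}v\psi_i'|\le h\|\nabla v\|_{0,D_i}\|\psi_i'\|_{0,D_i}$. Together with (\ref{phi}), this yields
\[
\Big|\int_\Omega v\psi_i\Big|\le4\sqrt Q\,(3\Lambda)^{m+1}\|v\|_{1,D_i}.
\]
Summing the squares and using $Q\le2^{m+1}$ proves (\ref{l1}).\quad$\Box$

\medskip\noindent
{\bf Theorem 3.1.} Assume (A). For all integers $N,s\ge1$ and $m\ge0$ there is a nonempty finite set $\mathcal F\subset\mathcal N_r$ with the following property. For every $(N,m,s)$-scheme, all $n\in\mathcal F$ except a fraction of at most $e^{-N}$ satisfy
\begin{equation}\label{main}
\inf_{w\in\Out(n)}\|u(n)-w\|_1\ \ge\ \varepsilon_*:=N^{1/2}\big(Cs^2(m+2)^{14}N\big)^{-(1+r/2)(m+1)} .
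\end{equation}
In the principal case, the same $n$ satisfy $\lambda(n)-R_n(w)\ge c\,\varepsilon_*^2$ for every $w\in\Out(n)$ with nonzero trace.

\noindent
{\bf Proof.} Put $p=8s^2Q^2N$, and let $M$ be the smallest perfect square with $M\ge100Q^5p$. Then
\begin{equation}\label{M}
N\le M\le3200\,s^2Q^7N .
\end{equation}
Take $\sigma=\sigma_0Q^{-5}M^{-r/2}$ in (\ref{media}). Choose the constant $\sigma_0>0$ so small that all $n_t$ belong to $\mathcal N_r$ and that the right-hand side of (\ref{l2}) is at most $\gamma^2M/4$. This choice is independent of $N$, $m$ and $s$, because $Q\sigma^2\le\sigma_0^2Q^{-9}$. Let $\mathcal F=\{n_t:t\in G^M\}$.

Fix a scheme and a basis of $V_0$. In a run of Algorithm 3.1, write each $f_{l,j}$, each $g_{l,j}$ and the output as a linear combination of this basis and of the previously computed functions $w_{l',j'}$ and $\bar w_{l',j'}$. Collect the real and imaginary parts of all these coefficients in a vector $\theta$. Their number is at most
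\[
2(2sm+1)(N+2sm)\le p ,
\]
so we may take $\theta\in\mathbb R^p$.

We claim that for $n=n_t$ the function $w_{l,j}$ is a polynomial in $(t,\theta)$ with coefficients in $X$, of degree at most $l$ in $t$ and at most $l$ in $\theta$. Suppose that this holds for all earlier steps. Then $f_{l,j}$ and $g_{l,j}$ have degree at most $l-1$ in $t$ and at most $l$ in $\theta$. Multiplication by $n_t$ raises the degree in $t$ by at most one. The map $S_{l,j}$ and conjugation are real-linear and independent of $t$, so they raise neither degree. This proves the claim. Consequently
\[
\Out(n_t)=\{w(t,\theta):\ \theta\in\mathbb R^p\}
\]
for a polynomial $w$ of degree at most $m$ in $t$ and at most $m+1$ in $\theta$.

Apply Lemma 3.1 to $y_i(t,\theta)=\ell_i(w(t,\theta))$. For all $t\in G^M$ except a fraction of at most $e^{-p}\le e^{-N}$, inequality (\ref{good}) fails for every $\theta$. For such $t$, the triangle inequality and Lemma 3.2 give
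\[
\gamma\sqrt M\le\Big(\frac{CQ^2M}{\sigma}\Big)^{m+1}\|u(n_t)-w(t,\theta)\|_1+\frac\gamma2\sqrt M,\qquad\forall\theta\in\mathbb R^p .
\]
Since $2/\gamma\le C^{m+1}$, it follows that
\[
\|u(n_t)-w(t,\theta)\|_1\ge\sqrt M\,\big(CQ^7M^{1+r/2}\big)^{-(m+1)} .
\]
Now (\ref{M}) gives (\ref{main}). The last assertion follows from Lemma 2.2.\quad$\Box$

\medskip\noindent
{\bf Remark 3.1.} The set $\mathcal F$ does not depend on the scheme, so the theorem tolerates some adaptivity. Suppose that, after seeing $n$, we may select one of at most $e^{aN}$ given $(N,m,s)$-schemes, where $a$ is a positive integer. Apply the theorem with $(a+1)N$ in place of $N$, and take the union of the exceptional sets. The conclusion remains true, with $C$ depending on $a$. This covers coarse meshes with at most $N$ vertices that are obtained from a fixed mesh by newest vertex bisection under any marking rule, with fine meshes obtained by prescribed numbers of uniform refinements. Indeed, these coarse meshes are encoded by binary forests with $O(N)$ nodes.

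\section{Optimal correction schemes for the Steklov eigenvalue problem}
We now show that Theorem 3.1 is sharp. Let $V_0\subset V_1\subset\dots\subset V_m\subset X$ be closed subspaces that are invariant under conjugation and independent of $n$, with $\dim V_0\le N$ and $\kappa(V_0)\le\kappa_0$. Ritz pairs are those of Lemma 2.1.

\medskip\noindent
{\bf Algorithm 4.1.} (Multigrid Correction Scheme of \cite{zby})\\
{\bf Step 1.} Compute the Ritz pair $(u_0^c,\lambda_0^c)$ in $W_0=V_0$.\\
{\bf Step 2.} For $l=0,\dots,m-1$, find $\tilde u_{l+1}\in V_{l+1}$ such that
\[
\tilde a(\tilde u_{l+1},v)=-\lambda_l^c\,b(u_l^c,v)+((k^2n+1)u_l^c,v)_0,\qquad\forall v\in V_{l+1},
\]
and compute the Ritz pair $(u^c_{l+1},\lambda^c_{l+1})$ in
\begin{equation}\label{aug}
W_{l+1}=V_0+\spn\{\tilde u_{l+1},\overline{\tilde u_{l+1}}\}.
\end{equation}

This is the scheme of \cite{zby} for a simple eigenvalue. We take the dual equation with the coefficient $\bar n$, so that the dual correction is the conjugate of the primal one. In the \emph{variant with memory}, $V_0$ is replaced by $W_l$ in (\ref{aug}), as in Davidson's method \cite{davidson}. Both versions are runs of $(N,m,1)$-schemes.

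Define the compact positive operator $B$ on $X$ by
\[
\tilde a(Bv,w)=(v,w)_0+b(v,w).
\]
Let $\mu_1\ge\mu_2\ge\cdots$ be its eigenvalues, and let $\Sigma_N$ be the span of its first $N$ eigenfunctions, chosen real. We also use shape-regular triangulations whose element diameters satisfy
\begin{equation}\label{graded}
h_K\asymp H^2\ \mbox{ if }K\mbox{ touches }\partial\Omega,\qquad
h_K\asymp H\dist(K,\partial\Omega)^{1/2}\ \mbox{ otherwise}.
\end{equation}
Here $\asymp$ denotes equality up to constant factors. These are the boundary concentrated meshes studied by Pfefferer and Winkler. Their number of elements is of order $H^{-2}|\log H|$ \cite[Remark 3.1]{pfefferer}.

\medskip\noindent
{\bf Lemma 4.1.} We have $\mu_j\le C/j$ and $\kappa(\Sigma_N)\le C/N$. The space $V_H$ of continuous linear elements on a mesh (\ref{graded}), of dimension $N$, satisfies $\kappa(V_H)\le CH^2\le C(\log N)/N$, where $C$ also depends on the mesh constants.

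\noindent
{\bf Proof.} Divide $\Omega$ into $O(j)$ shape-regular triangles of diameter at most $j^{-1/2}$, and divide $\partial\Omega$ into $O(j)$ segments of length at most $1/j$. Suppose that $v$ has mean zero on each triangle and on each segment. Poincar\'e's inequality, its fractional version and the trace theorem give
\[
\|v\|_*^2\le Cj^{-1}\big(\|\nabla v\|_0^2+|v|_{1/2,\partial\Omega}^2\big)\le Cj^{-1}\|v\|_1^2 .
\]
These functions form a subspace of codimension $O(j)$. The min-max principle gives $\mu_j\le C/j$, and $\kappa(\Sigma_N)=\mu_{N+1}$.

For the last assertion we use the regularity of the Neumann problem on Lipschitz domains \cite{jerison}. If $w\in X$ solves $-\Delta w+w=g\in L^2(\Omega)$ and $\partial_\nu w=f\in L^2(\partial\Omega)$, then
\[
\|w\|_{3/2,\Omega}\le C(\|g\|_{0,\Omega}+\|f\|_{0,\partial\Omega}).
\]
(A Newtonian potential reduces this statement to the harmonic case.) Thus $w=Bv$ satisfies $\|w\|_{3/2,\Omega}+\|\Delta w\|_0\le C\|v\|_*$.

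Let $\omega$ be a disc of radius $\varrho$ in a Whitney covering of $\Omega$, chosen so that the doubled discs $2\omega$ lie in $\Omega$ and have bounded overlap. The interior $H^2$ estimate, applied to $w$ minus an affine function, and the fractional Poincar\'e inequality give
\[
\varrho\|D^2w\|_{0,\omega}^2\le C\big(|\nabla w|_{1/2,2\omega}^2+\|\Delta w\|_{0,2\omega}^2\big).
\]
Summation yields $\|\dist(\cdot,\partial\Omega)^{1/2}D^2w\|_0\le C\|v\|_*$.

Let $I_H$ be the nodal interpolation operator. On elements that touch the boundary we use $\|w-I_Hw\|_{1,K}\le Ch_K^{1/2}|\nabla w|_{1/2,K}$, see \cite{dupont}. On the other elements we use $\|w-I_Hw\|_{1,K}\le Ch_K\|D^2w\|_{0,K}$. By (\ref{graded}), $\|w-I_Hw\|_1\le CH\|v\|_*$. For $v\perp V_H$ we conclude that
\[
\|v\|_*^2=\tilde a(w-I_Hw,v)\le CH\|v\|_*\|v\|_1.\quad\Box
\]

Part (a) of the next theorem carries the duality argument of \cite{dang} over to the present problem. Part (b) rests on the classical mechanism of superlinear convergence for compact perturbations of the identity \cite{winther}.

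\medskip\noindent
{\bf Theorem 4.1.} Assume (A). Let $\|n-n_0\|_\infty\le\rho_0$, and let $\kappa=\kappa(V_0)$ be sufficiently small.

(a) Algorithm 4.1 satisfies
\[
\|u(n)-u_m^c\|_1\le C\sum_{l=0}^m(C\kappa)^{m-l}\kappa(V_l)^{1/2}.
\]

(b) If $m\ge1$ and $V_1=\dots=V_m=Y$, then the variant with memory satisfies
\[
\|u_Y-u_m^c\|_1\le\Big(C\min\Big\{\kappa,\frac{\log(m+1)}m\Big\}\Big)^m .
\]
{\bf Proof.} (a) Write $(u,\lambda)=(u(n),\lambda(n))$ and $e_l=u-P_{W_l}u$. By (\ref{close}),
\[
\|u-u_l^c\|_1\le C\|e_l\|_1,\qquad \|u-u_l^c\|_*+|\lambda-\lambda_l^c|\le C\|e_l\|_* .
\]
The function $g=P_{V_{l+1}}u-P_{W_{l+1}}u$ lies in $V_{l+1}$ and is orthogonal to $W_{l+1}$, which contains $\tilde u_{l+1}$. Hence
\begin{equation}\label{step}
\|g\|_1^2=\tilde a(u-\tilde u_{l+1},g)
=\tilde a\big(A_n(\lambda)u-A_n(\lambda_l^c)u_l^c,\,g\big)\le C\|e_l\|_*\|g\|_* .
\end{equation}
Both $e_l$ and $g$ are orthogonal to $V_0$, so $\|g\|_1\le C\kappa\|e_l\|_1$. Also, $u=A_n(\lambda)u$ and (\ref{weak}) give $\|u-P_{V_l}u\|_1\le C\kappa(V_l)^{1/2}$. Thus $\|e_0\|_1\le C\kappa^{1/2}$ and
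\[
\|e_{l+1}\|_1\le C\kappa\|e_l\|_1+C\kappa(V_{l+1})^{1/2}.
\]
Iteration proves (a).

(b) Now put $e_l=u_Y-P_{W_l}u_Y$. By (\ref{close}) it suffices to bound $\|e_m\|_1$. The spaces $W_l$ increase, so we may assume that $e_0,\dots,e_m$ are nonzero. Let $\hat e_l=e_l/\|e_l\|_1$ and $\alpha_l=\|\hat e_l\|_*^2\le\kappa$. The computation (\ref{step}), with $(u_Y,\lambda_Y)$ in place of $(u,\lambda)$ and with $g=e_{l+1}$, gives for small $\kappa$
\[
\|e_{l+1}\|_1\le C\sqrt{\alpha_l\alpha_{l+1}}\,\|e_l\|_1\le\tfrac12\|e_l\|_1 .
\]
Moreover $\|e_0\|_1=\tilde a(A_n(\lambda_Y)u_Y,\hat e_0)\le C\sqrt{\alpha_0}$. Therefore
\begin{equation}\label{product}
\|e_m\|_1\le C^{m+1}\alpha_0\alpha_1\cdots\alpha_{m-1}\sqrt{\alpha_m}.
\end{equation}

For $j\ge l$ we have $e_l-e_j\in W_j$, and so
\[
\tilde a(\hat e_l,\hat e_j)=\|e_j\|_1/\|e_l\|_1\le2^{l-j}.
\]
The Gram matrix of $\hat e_0,\dots,\hat e_m$ thus has norm at most $3$. The nonnegative operator $\Gamma=\sum_l\tilde a(\cdot,\hat e_l)\hat e_l$ has the same norm, and its rank is at most $m+1$. By Lemma 4.1,
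\[
\sum_{l=0}^m\alpha_l=\operatorname{tr}(B\Gamma)\le3\sum_{j=1}^{m+1}\mu_j\le C\log(m+1).
\]
Now (b) follows from (\ref{product}), the bound $\alpha_l\le\kappa$, and the inequality between the arithmetic and geometric means.\quad$\Box$

\medskip
Define the best worst-case error by
\[
\mathcal E_r(N,m,s)=\inf_{(N,m,s)\text{-schemes}}\ \sup_{n\in\mathcal N_r}\ \inf_{w\in\Out(n)}\|u(n)-w\|_1 .
\]

\noindent
{\bf Theorem 4.2.} Assume (A). There is $N_0$ such that the following statements hold for $N\ge N_0$.

(a) For fixed $m\ge0$ and $s\ge1$, with constants depending on $m$ and $s$,
\[
\mathcal E_0(N,m,s)\asymp N^{-m-1/2}.
\]
Algorithm 4.1 with $V_l=\Sigma_{N^{2l+1}}$ attains this order, and its eigenvalue error is $O(N^{-2m-1})$. In the principal case, the Rayleigh quotients of the outputs of any $(N,m,s)$-scheme have worst-case error at least $cN^{-2m-1}$ on $\mathcal N_0$. With linear elements on a coarse mesh (\ref{graded}) and on sufficiently fine refinements of it, Algorithm 4.1 satisfies the same upper bounds with $N/\log N$ in place of $N$.

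(b) Let $0<\varepsilon<1$ and $L=\log(1/\varepsilon)$. Let $1\le s\le(N+L)^a$ for a fixed $a\ge0$. The least $m$ with $\mathcal E_r(N,m,s)\le\varepsilon$ satisfies
\[
1+m\asymp1+\frac{L}{\log(N+L)},
\]
with constants that depend on $a$ but not on $N$, $s$ or $\varepsilon$.

\noindent
{\bf Proof.} (a) The lower bounds are Theorem 3.1 with $r=0$. If $\kappa(V_l)\le CN^{-2l-1}$ for $0\le l\le m$, then Theorem 4.1(a) and (\ref{square}) give the upper bounds. By Lemma 4.1 this condition holds for $V_l=\Sigma_{N^{2l+1}}$. For linear elements it holds with $N/\log N$ in place of $N$. For $l=0$ this is Lemma 4.1. For $l\ge1$ it holds after enough uniform refinements, because $B$ is compact and $\kappa(V)=\|(I-P_V)B(I-P_V)\|$.

(b) If $\mathcal E_r(N,m,s)\le\varepsilon$, then Theorem 3.1 gives
\[
L\le(1+r/2)(m+1)\log\big(Cs^2(m+2)^{14}N\big).
\]
If $m+2\le L$, the logarithm is at most $C\log(N+L)$, and the lower bound follows. Otherwise $m+1\ge L/2$, which also implies the lower bound.

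For the upper bound use the variant with memory, with $V_0=\Sigma_N$ and $Y=X$. If $N_0$ is large, then Lemma 4.1 and Theorem 4.1(b) bound the error by $\max\{N,m\}^{-m/2}$. Take $m=\lceil8L/\log(N+L)\rceil$. If $L\le N$, then $\log(N+L)\le2\log N$, and so $\frac m2\log N\ge L$. If $L>N$, then $m\ge4L/\log L\ge\sqrt L$, and so $\frac m2\log m\ge L$. In both cases the error is at most $\varepsilon$.\quad$\Box$

\medskip\noindent
{\bf Remark 4.1.} Suppose that the fine-level operators may contain $n$ and the current eigenpair approximation. Newton's method for $\Phi_{n,X}$ then converges quadratically when $\rho$ is small, and it needs $O(\log L)$ linear solves as $L\to\infty$. For fixed $N$, Theorem 4.2(b) shows that keeping $n$ out of these operators raises the number of steps to order $L/\log L$. The theorem concerns the number of successive solves. It gives no lower bound on their arithmetic cost.

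\section{An example}
Let $\Omega=(-\frac{\sqrt2}2,\frac{\sqrt2}2)^2$, $k=1$ and $n_0=4$. Up to normalization,
\[
u_0=\cos(\sqrt2x_1)\cos(\sqrt2x_2),\qquad \lambda_0=\sqrt2\tan1=2.202507\ldots
\]
is an eigenpair of (\ref{pde}). This is the first eigenvalue in \cite[Table 1]{zby}. The function $u_0$ is positive on $\overline\Omega$, and integration by parts gives
\[
a_{n_0}(v,v)+\lambda_0b(v,v)=\int_\Omega u_0^2\,|\nabla(v/u_0)|^2,\qquad\forall v\in X .
\]
Hence (A) holds, and we are in the principal case. By Lemma 2.1, (A) also holds for constant absorbing indices close to $4$.

On quasi-uniform meshes of this square, with sufficiently fine upper levels, the recursion in \cite[Theorem 3.1]{zby} bounds the eigenvalue error after $m$ corrections by $O(N^{-m-1})$. The table compares this with the optimal worst-case order for Rayleigh quotients on the class $\mathcal N_0$ around $n_0=4$, given by Theorem 4.2(a).

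\begin{center}
\begin{tabular}{lccc}
\hline
Number of corrections & $1$ & $2$ & $m$\\
\hline
Bound of \cite{zby} & $N^{-2}$ & $N^{-3}$ & $N^{-m-1}$\\
Optimal order & $N^{-3}$ & $N^{-5}$ & $N^{-2m-1}$\\
\hline
\end{tabular}
\end{center}

By the case $m=0$ of Theorem 4.2(a), a direct computation in the best $n$-independent space of dimension $N_h$ has worst-case eigenvalue error of order $N_h^{-1}$. A scheme with $m$ corrections can therefore match this order if and only if $N_h=O(N^{2m+1})$.

\end{document}
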